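\documentclass[a4paper,12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{conjecture}[thm]{Conjecture}
\newcommand*{\Ev}{\mathbb{E}}
\newcommand*{\Pv}{\mathbb{P}}

\begin{document}

\title[Ergodicity of the Barab\'asi priority model]{A one-step coupling proof of ergodicity for the Barab\'asi priority model with $p<1$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In Barab\'asi's model of human dynamics a person keeps a list of $L$ tasks, and executes the most urgent one with probability $p$ and a uniformly chosen one otherwise. Komj\'athy, Simon and V\'ag\'o proved that for $L\ge2$ and $p<1$ the model is ergodic, and that the stationary mean and the long-run average of the waiting times both equal $L$. We derive this theorem from one observation: if two lists receive the same arrivals, then executing the most urgent task of each removes at most one of their shared tasks. The proof needs no renewal argument, no irreducibility and no ergodic theorem. It also bounds the total variation distance from stationarity after $t$ steps by $L(1-\frac{1-p}{L})^t$. For continuously distributed priorities this worst-case bound is sharp up to the factor $L$.
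\end{abstract}

\maketitle

\section{Introduction}

People tend to answer most of their messages quickly and to leave a few waiting for a very long time. Barab\'asi \cite{Bar} proposed that this pattern comes from choosing among tasks by priority, and supported the proposal with a queueing model. V\'azquez \cite{Vaz} solved the model for lists of two tasks and predicted the mean waiting time for longer lists. For such lists, Anteneodo \cite{Ant} found the stationary law of the number of priorities above a given level. Grinfeld, Knight and Wade \cite{GKW} analysed the same counts for a wider class of rank-driven processes. The ergodic theorem behind V\'azquez's prediction is due to Komj\'athy, Simon and V\'ag\'o \cite[Theorem 3.1]{KSV}. The purpose of this note is to prove that theorem more simply.

\textbf{Barab\'asi's model} has parameters $L\ge2$ and $p\in[0,1]$, and a distribution $R$ on $[0,\infty)$. A list contains $L$ tasks, each with a priority and an age. Step $t=1,2,\dots$ consists of the following operations.
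\begin{itemize}
\item All ages increase by one.
\item A coin with probability $p$ of heads is tossed. Heads selects the task of highest priority, and tails selects a uniformly random task. The selected task is executed and deleted. Its age is its \emph{waiting time}, denoted by $\tau_t$.
\item A task of age $0$, with priority drawn from $R$, is appended to the list.
\end{itemize}
All coins, uniform choices and new priorities are independent. In \cite{KSV} the distribution $R$ is absolutely continuous and the initial priorities are also drawn from $R$, so there are almost surely no ties. We allow any $R$, and break ties in favour of the task nearer the front of the list.

Let $X_t$ be the list of (priority, age) pairs after step $t$. This is a Markov chain on $([0,\infty)\times\{0,1,\dots\})^L$, and we write $P$ for its transition kernel. We call the initial list \emph{fresh} if all its ages are $0$; its priorities may have any joint law. Throughout,
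\[
\rho:=1-\frac{1-p}{L},\qquad \|\mu-\nu\|:=\sup_B|\mu(B)-\nu(B)|.
\]
We do not treat the case $p=1$. The rest of V\'azquez's prediction reads as follows.

\begin{conjecture}[V\'azquez; proved in \cite{KSV}]
If $p<1$, then the stationary mean waiting time is $L$.
\end{conjecture}

\subsection{Barab\'asi model with $p<1$}
The proof in \cite{KSV}, the only earlier proof of the full theorem that we know, waits for $L-1$ consecutive random selections of the oldest task. Such a block renews the system. The authors show that renewals recur, infer that a stationary law exists, and dominate the ages by geometric variables. They then appeal to the ergodicity of an irreducible aperiodic chain on a continuous state space.

We replace these steps by an inequality for a single step of two coupled lists (Section~\ref{sec:coupling}). It shows at once that the initial state is forgotten and that no task gets very old. In Section~\ref{sec:ergodic} the theorem follows from these two facts, with no result quoted beyond basic measure-theoretic probability.

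The identity \eqref{eq:balance} for the total age is V\'azquez's \cite[Eq.~(14)]{Vaz}, and is used in \cite{KSV} too. It is a form of Little's law \cite{Lit}, which is also invoked for the mean in \cite{Vaz2} but does not give ergodicity. Contracting the expected number of disagreements between two copies of a chain is a standard method \cite{BD,LP}, and for $p=0$ our coupling is the usual coupon collector coupling. Set comparisons for a related chain that deletes extreme elements appear in Swart \cite{Swa}. The Cauchy sequence argument for a stationary law is also standard; see, for example, \cite{AF}. Our contribution is to notice that priority steps cannot increase the number of disagreements, so that the random selections need be neither consecutive nor aimed at the oldest task.

\subsection{General selection protocols}
For $L=2$, the theorem is extended in \cite{KSV} to protocols that select the new task with probability bounded away from $1$. Section~\ref{sec:general} recovers this extension.

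\section{Coupling of two lists in the Barab\'asi case}\label{sec:coupling}

\begin{lemma}\label{lem}
Two copies $(X_t)$ and $(Y_t)$ of the model, with arbitrary initial laws, can be coupled so that for each $t\ge0$,
\[
\Pv(X_t=Y_t\text{, and all their tasks arrived after time }0)\ \ge\ 1-L\rho^t.
\]
\end{lemma}

\begin{proof}
Give the two copies the same coins and the same arrivals. Call a task \emph{shared} if it arrived after time $0$ and is still on both lists. Shared tasks stand in the same order on the two lists. Each list has the same number $D_t$ of unshared tasks, and $D_0=L$. Every step brings one new shared task, so it remains to count how many are lost in step $t+1$.
\begin{itemize}
\item \emph{Heads.} The only shared task that either list can execute is the shared task of highest priority. So at most one is lost, and $D_{t+1}\le D_t$.
\item \emph{Tails.} Pair each shared task with itself, and pair the unshared tasks of the two lists in their order of appearance. Execute a uniformly chosen pair, which is a uniform choice on each list. With probability $D_t/L$ no shared task is lost and $D_{t+1}=D_t-1$. Otherwise one is lost and $D_{t+1}=D_t$.
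\end{itemize}
Therefore
\begin{equation}\label{eq:contract}
\Ev(D_{t+1}\mid D_t)\le D_t-(1-p)\frac{D_t}{L}=\rho D_t,
\end{equation}
and $\Pv(D_t>0)\le\Ev D_t\le L\rho^t$. When $D_t=0$, the event in the lemma occurs.
\end{proof}

\section{Ergodicity and expected waiting time}\label{sec:ergodic}

\subsection{Ergodicity for $p<1$}

\begin{thm}[Ergodic theorem for $L\ge2$, $p<1$]\label{thm}
Let $L\ge2$ and $0\le p<1$.
\begin{enumerate}
\item[(a)] The chain $(X_t)$ has a unique stationary law $\pi$, and the stationary process is ergodic. For every initial law $\mu$ and every $t\ge0$,
\[
\|\mu P^t-\pi\|\le L\rho^t.
\]
\item[(b)] If the initial list is fresh or has law $\pi$, then
\[
\lim_{t\to\infty}\frac1t\sum_{i=1}^t\tau_i=L=\Ev_\pi(\tau_1)\qquad\text{a.s.\ and in }L^1.
\]
\end{enumerate}
\end{thm}

\begin{proof}
(a) Lemma~\ref{lem} gives $\|\mu P^t-\nu P^t\|\le L\rho^t$ for all laws $\mu,\nu$. The choice $\nu=\mu P^s$ shows that $(\mu P^t)$ is a Cauchy sequence in total variation. Its limit $\pi$ is stationary, because $P$ does not increase this distance. The choice $\nu=\pi$ gives the stated bound, and hence uniqueness.

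Let $B$ be a shift-invariant event. By the Markov property, $h(x):=\Pv_x(B)$ satisfies $h=P^th\to\int h\,d\pi$, so $h$ is constant. As $\Pv(B\mid X_0,\dots,X_t)=h(X_t)$, the event $B$ is independent of $(X_0,\dots,X_t)$ for every $t$, and therefore of itself. Thus $\Pv(B)\in\{0,1\}$.

(b) Let $S_t$ be the sum of the ages in $X_t$. Step $t$ adds $L$ to this sum and removes $\tau_t$, so
\begin{equation}\label{eq:balance}
\tau_t=L+S_{t-1}-S_t,\qquad\text{whence}\qquad \frac1t\sum_{i=1}^t\tau_i-L=\frac{S_0-S_t}{t}.
\end{equation}
Lemma~\ref{lem}, applied to the $n$ steps after time $t-n$, shows that
\[
\Pv(\text{some age in $X_t$ is at least }n)\le L\rho^n\qquad\text{for }0\le n\le t.
\]
This also holds for $n>t$: after a fresh start no age exceeds $t$, and after a stationary start the left side does not depend on $t$. Hence $\Pv(S_t\ge Ln)\le L\rho^n$ for all $n$ and $t$, so $\sup_t\Ev S_t^2<\infty$. It follows that
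\[
\Ev\sum_{t\ge1}\Big(\frac{S_0-S_t}{t}\Big)^2<\infty,
\]
so $(S_0-S_t)/t\to0$ almost surely and in $L^2$, hence in $L^1$. Finally, $\Ev_\pi S_0=\Ev_\pi S_1<\infty$, so \eqref{eq:balance} gives $\Ev_\pi(\tau_1)=L$.
\end{proof}

Two remarks match this statement with the wording of \cite{KSV}. First, the chain considered there is the vector of priorities of the $L-1$ old tasks, in order of arrival. It consists of the first $L-1$ priorities in $X_t$. Any initial law for it is realized by appending a task with an independent priority of law $R$, so it inherits (a). Second, the task arriving in step $s\ge1$ waits exactly $k$ steps if and only if $\tau_{s+k}=k$. In stationarity, therefore, the waiting time of an arriving task has the same law as $\tau_1$, and its mean is also $L$.

\subsection{Speed of convergence}
This subsection is not needed for the theorem. If $p<1$ and $R$ has no atom at $0$, then
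\begin{equation}\label{eq:sharp}
\rho^t\le\sup_\mu\|\mu P^t-\pi\|\le L\rho^t.
\end{equation}
To see the lower bound, note that a list with positive priorities almost surely keeps them positive. By (a), $\pi$ gives no mass to lists containing the priority $0$. Now start with exactly one task of priority $0$. Only tails can select it, so it survives $t$ steps with probability $\rho^t$.

In particular, $\frac{L}{1-p}\ln\frac L\varepsilon$ steps bring the model within $\varepsilon$ of stationarity. In comparison, a given block of $L-1$ steps is a renewal in the sense of \cite{KSV} with probability $(\frac{1-p}{L})^{L-1}$. For $L=10$ and $p=0.9$ this probability is $10^{-18}$, whereas the upper bound in \eqref{eq:sharp} is below $0.01$ after $700$ steps.

\section{The generalized model}\label{sec:general}

In the generalization of \cite[Section 4]{KSV} the list has length $2$. If the new (last) task has priority $x$ and the old task has priority $y$, then the new one is executed with probability $v(x,y)$, where $v$ is measurable. Here a renewal takes only one step, so it can serve directly as the coupling.

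\begin{thm}
Let $L=2$ and $v\le c_1$ for some $c_1\in(0,1)$. Then the conclusions of Theorem~\ref{thm} hold for this protocol, with $c_1^{t-1}$ in place of $L\rho^t$.
\end{thm}

\begin{proof}
Give two copies the same arrivals and the same independent uniform variables $U_s\in[0,1]$. In step $s$, each copy executes its new task exactly when $U_s$ is at most its current value of $v$. If $s\ge2$ and $U_s>c_1$, then both lists are left with the arrivals of steps $s-1$ and $s$, and they agree from then on. So Lemma~\ref{lem} holds with $c_1^{t-1}$ in place of $L\rho^t$. The proof of Theorem~\ref{thm} uses the protocol only through that lemma.
\end{proof}

\section{Summary}

When two Barab\'asi lists are coupled as above, a priority step never increases the number of unshared tasks, and a random step reduces its expectation by the factor $1-1/L$. For $p<1$ the resulting inequality \eqref{eq:contract} gives ergodicity and exponential tails for the ages. Together with V\'azquez's identity, it yields the whole ergodic theorem of Komj\'athy, Simon and V\'ag\'o. For continuously distributed priorities it also gives the exact worst-case exponential rate of convergence.

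\end{document}
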